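# On the Cost of Aperiodic Counter-Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maler and Pnueli learn the ω-regular sets in $\mathbf B\cap\overline{\mathbf B}$ in polynomial time from membership queries and counter-examples, all of them ultimately periodic. We show that their teacher cannot be granted even one more word. Fix any ω-word $\alpha$ that is not ultimately periodic, and let the teacher return $\alpha$, as well as short ultimately-periodic words, as a counter-example. If membership queries remain ultimately periodic and are written out in full, then no learner runs in time polynomial in the number of states, even one that knows $\alpha$. Behind this is a characterization: $\alpha$ is ultimately periodic iff every $n$-state automaton reading $\alpha$ enters its final strongly-connected component within polynomially many steps. Using a recent lower bound for separating words, we also construct an aperiodic $\alpha$ for which time $n^{O(\log n)}$ suffices.

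## 1 Introduction

### 1.1 Motivation

A teacher who rejects a conjectured ω-automaton has to exhibit an infinite word on which it errs. In [Maler and Pnueli (1995)] this word has the form $uv^\omega$, and the algorithm $L^\omega$ then learns every set in $\mathbf B\cap\overline{\mathbf B}$ in polynomial time. These words were chosen because they have finite descriptions. So do many others, such as the Thue–Morse word, the Fibonacci word, or the trace of a program with a counter.

At first sight any of them should do. On every word, the runs of the conjecture and of the target eventually stay inside fixed strongly-connected components. From that moment on, the learner can cut an ultimately-periodic counter-example out of the word. The question is how long it must wait. On $uv^\omega$ an $n$-state automaton settles after at most $n$ periods. We ask whether any other word offers a polynomial guarantee, and whether a cleverer learner could manage without one.

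### 1.2 Theoretical Significance

Call an ω-word *aperiodic* if it is not ultimately periodic. We prove the following.

1. For every aperiodic $\alpha$ and every $c$, there are infinitely many $n$ such that some $n$-state automaton needs more than $n^c$ steps to settle on $\alpha$. This resembles the theorem of [Morse and Hedlund (1938)], with settling time in place of the number of factors.

2. Admitting any single aperiodic word as a counter-example makes learning in time polynomial in $n$ impossible. Membership queries are the usual explicit pairs $(u,v)$, and the other counter-examples are no larger than the product of the conjecture and the target. The bound needs no complexity assumption and holds for randomized learners.

3. There is an aperiodic word for which both the settling time and the learning time are $n^{O(\log n)}$. Thus no lower bound valid for all aperiodic words can exceed quasi-polynomial growth.

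It is easy to find *some* bad word, for instance one in which short patterns first appear very late. The difficulty is to treat every word, including those designed to look periodic to small automata.

Section 2 defines settling times, and section 3 describes the learning model and earlier work. Section 4 explains the obstacles, section 5 proves the lower bound, and section 6 gives the quasi-polynomial example.

## 2 Automata and Settling Times

The alphabet $\Sigma$ is finite and all automata are deterministic. We write $w(s,t]$ for the factor of $w$ at positions $s+1,\dots,t$, and identify an interval of positions with its factor. The *size* of $uv^\omega$ is $|u|+|v|$. A maximal strongly-connected component is called an MSCC.

**Definition 1 (Weak automata)** *A $\mathbf B\cap\overline{\mathbf B}$-automaton is a transition graph whose MSCCs are marked as accepting or rejecting. It accepts an ω-word if the run eventually stays in an accepting MSCC.*

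These automata accept exactly the sets $U$ such that both $U$ and its complement have deterministic Büchi automata. If such an automaton has $n$ states and accepts some word, it accepts an ultimately-periodic word of size at most $n$.

**Definition 2 (Settling time)** *A transition graph settles on $\alpha$ when its run enters the MSCC in which it stays forever. The settling time $\tau_\alpha(n)$ is the latest time at which a graph with at most $n$ states settles on $\alpha$.*

**Claim 1** *If $\alpha=uv^\omega$ then $\tau_\alpha(n)\le |u|+n|v|$.*

**Proof:** The state reached by $uv^n$ lies on a cycle of the map induced by $v$, so it recurs forever. ∎

## 3 Learning from Counter-Examples

The model of membership and equivalence queries is due to [Angluin (1987)]. We use its extension to ω-words in the following form.

**Theorem 2 (Maler and Pnueli)** *Every $\mathbf B\cap\overline{\mathbf B}$ set whose minimal automaton has $n$ states can be learned from ultimately-periodic membership queries and counter-examples, in time polynomial in $n$ and the size of the counter-examples. The conjectures are $\mathbf B\cap\overline{\mathbf B}$-automata with at most $n$ states.*

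[Alluwaym et al. (2025)] reduced the number of queries, and [Löding and Stachon (2022)] added don't-care words. Both keep the restriction to ultimately-periodic counter-examples, which we relax by a single word.

**Definition 3 ($\alpha$-teacher)** *Let the minimal automaton of the target have $n$ states. An $\alpha$-teacher answers membership queries $(u,v)$ about $uv^\omega$. Given a wrong conjecture $\mathcal A$, which is a $\mathbf B\cap\overline{\mathbf B}$-automaton, it returns a misclassified word. This word is either $\alpha$ or an ultimately-periodic word of size at most $n|\mathcal A|$.*

The product construction shows that a legal answer always exists. The learner may read any letter of $\alpha$, and it succeeds when a conjecture is confirmed. Its time is measured in terms of $n$ alone, so it cannot buy time by submitting huge conjectures and receiving huge counter-examples. If $\alpha$ is never returned, $L^\omega$ is polynomial in this sense.

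**Claim 3** *The class $\mathbf B\cap\overline{\mathbf B}$ can be learned from an $\alpha$-teacher in time polynomial in $n$ and $\tau_\alpha(n^2)$.*

**Proof:** Run $L^\omega$. When $\alpha$ is returned, query the words $\alpha(0,i]\,\alpha(i,j]^\omega$ in order of increasing $j$, until one is misclassified. The product of the conjecture and the target has at most $n^2$ states. After settling, it repeats a state at times $i<j\le\tau_\alpha(n^2)+n^2$. Each of the two automata classifies the corresponding word as it classifies $\alpha$. ∎

The closest earlier work on the automata needed for a lower bound concerns the problem of [Goralčík and Koubek (1986)]: how many states are needed to separate two words of length $N$? [Robson (1989)] obtained $N^{2/5+o(1)}$, [Chase (2021)] obtained $N^{1/3+o(1)}$, and [arXiv:2612.13417] obtains $N^{1/4+o(1)}$. These results do not suffice here. We need an arbitrarily small exponent, and our automata must stop at the right place without seeing the end of the input. We therefore build them, together with the separating automata they use, from scratch.

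Three ideas are borrowed. Waiting for a pattern at a prescribed residue is due to Robson. Isolating a word by a few letters, through repeated halving, is the deterministic sampling of [Vishkin (1991)]. Comparing numbers modulo random primes is as in [Karp and Rabin (1987)].

## 4 Difficulties in Delaying an Automaton

We want a small automaton that reads a long prefix of $\alpha$ and enters a sink exactly at its end. It will wait for a pattern at a prescribed position modulo some number $\pi$. A long pattern is inspected at only a few letters, which are reached by automata built in an earlier round. All rounds share the counter modulo $\pi$. Three things can go wrong.

First, the inspected letters may match at many earlier places. We show that such places contain a still rarer pattern, and go there first.

Second, an automaton started at a wrong place may stop at a wrong time, or never. We check many durations independently, and let a second automaton restart the first.

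Third, no small automaton stops exactly at the end of $0^N$. Long periodic factors must be crossed by loops, and they may contain more false matches than the counter can exclude.

## 5 The Lower Bound

### 5.1 Definitions and Setting

Fix an integer $a\ge2$ and let $N$ tend to infinity. Until section 5.6, finite words have length at most $N$. Put
$$Y=\lceil N^{1/a^3}\rceil,\qquad R=Y^a,\qquad r=\lceil\log_2N\rceil+1,\qquad \nu=a^2+1,$$
and, for $0\le k\le a^2$,
$$\ell_k=R^k,\qquad \Pi_k=Y^{10a^2+k},\qquad G_k=R^2\ell_k/\Pi_k .$$
The numbers $G_k$ increase, $G_0<1$, $G_{k+1}\le\ell_k/R^{17}$, and $\ell_{a^2}\ge N$.

Choose primes $p_1,p_2,\dots$ independently and uniformly among the primes in $[Y,2Y]$. Let $\pi_k=p_1\cdots p_{10a^2+k}$, so that $\Pi_k\le\pi_k=O(\Pi_k)$.

A quantity is *small* if it is at most $N^{o(1)}$. An event is *likely* if it fails with probability at most $N^{o(1)}/Y$. These bounds are uniform, given small bounds on the parameters of the input. We apply likely statements only to a small number of words, chosen independently of the primes, so their conjunction is likely too.

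**Definition 4 (Machines)** *A machine with clock $\pi$ is an automaton whose transitions may also depend on the current position modulo $\pi$. Some transitions are said to fire. Its width is its number of states.*

A machine of width $W$ is an ordinary automaton with $\pi W$ states. When machines run in parallel, their widths multiply but the clock is shared. A clock may be replaced by a multiple of it.

All machines below have small width. One with clock $\pi_k$ is chosen as a function of the primes in $\pi_k$ only. A machine built for a factor $w(s,t]$ is aligned with the positions of $w$, and is restarted only at positions congruent to $s$.

We use three facts.

* **(F1)** If a word has least period $g$, and a factor of length at least $g+g'$ has period $g'$, then $g$ divides $g'$. This follows from the theorem of [Fine and Wilf (1965)], by which the factor has period $\gcd(g,g')$.
* **(F2)** For a fixed integer $d$ with $0<|d|\le N$, any $s$ specified primes $p_i$ all divide $d$ with probability at most $N^{o(1)}/Y^s$. Indeed, $d$ has at most $a^3$ prime factors in $[Y,2Y]$.
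* **(F3)** On a text of period $g$, a run that does not fire for $g\pi W$ steps never fires again in that text, because a configuration has repeated.

**Definition 5 (Timers, checkers and beacons)**

1. *A timer for $w$ is a machine whose run on $w$ first fires at position $|w|$. It then stops.*
2. *Let some positions of $w$ be marked. A word deviates from $w$ if it has a different length, or a different letter at a mark. A checker for $w$ is a family of machines $C_q$ with accepting states, indexed by the first $2r$ primes. All of them accept $w$, and each deviating word is accepted by at most half of them.*
3. *Let $I=(s,e]$ be an interval of $w$ and let $t\in I$. A beacon for $(I,t)$ is a machine with two properties. No run on $I$, from any state, fires at a position other than $t$. For every word $u$ with $|u|+t-s\le N$, some run on $u\,w(s,t]$ fires at its end. We call $u$ a history.*

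Without marks, counting the length modulo $q$ gives a checker.

Timers can be concatenated. Checkers can also be concatenated, provided all factors but the last have timers. The machine $C_q$ runs the timer and the $q$-th checking machine of each factor in parallel, and rejects if the timer fires at a wrong residue or the check fails. The timers cut the input independently of $q$, and a deviating input that reaches the last stage has a deviating segment.

**Definition 6 (Pieces and deep positions)** *A $k$-piece is a word that has length at most $\ell_k$ or a period at most $G_k$. The $k$-length of a word is the least number of $k$-pieces into which it can be cut. A word is $k$-short if its $k$-length is small.*

*For $j\ge1$, a position $i\ge\ell_j$ of $w$ is deep, of level $j$, if its window $w(i-\ell_j,i]$ has least period in $(G_{j-1},G_j]$. Other positions are clean. A word is clean if its last position is. Cutting $w$ after each clean position divides it into gaps.*

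By descending through the levels, a position is deep whenever its window of length $\ell_j$ has any period at most $G_j$. A clean position remains clean in every factor containing it.

**Claim 4** *Let $I$ be an interval of deep positions, and let $j$ be the highest level in $I$.*

1. *A position of level $j$ occurs among the first $\ell_j/2$ positions of $I$.*
2. *We have $I=I_1I_2$, where $I_1$ has a period $g\le G_j$, and every level $j'$ in $I_2$ satisfies $\ell_{j'}<4g$, hence $j'<j$. Thus $I$ is a union of at most $j$ intervals with periods at most $G_j$.*

*Moreover, a $k$-short word has no level above $k$.*

**Proof:** We use induction on $j$. If part 1 fails, the $\lceil\ell_j/3\rceil$ positions before the first position of level $j$ lie in $I$ and have lower levels. They form fewer than $j$ intervals with periods at most $G_{j-1}$. One of these is longer than $2G_j$ and lies in the window of that position, contradicting (F1).

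This window therefore contains the first position of $I$. Extend it to a maximal factor $\rho$ with the same least period $g$, and put $I_1=I\cap\rho$.

Suppose $I_2$ is non-empty, with highest level $j'$. By part 1, some window of level $j'$ contains the first position of $I_2$ and the last $\ell_{j'}/2$ positions of $\rho$. If $\ell_{j'}/2\ge g+G_{j'}$, then (F1) gives this window the period $g$, contradicting the maximality of $\rho$. Hence $\ell_{j'}<4g$.

Finally, in a $k$-short word, a window of level $j>k$ would contain a $k$-piece longer than both $\ell_k$ and $2G_j$. This contradicts (F1). ∎

**Definition 7 (The induction hypothesis)** *$\mathbf H(k)$ states that there is a small $m\ge2$ with the following property. For every $k$-short word $w$, it is likely that these objects exist with clock $\pi_k$:*

* **(T)** *a timer for $w$, if $w$ is clean;*
* **(C)** *a checker for $w$, for any given small set of marks;*
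* **(B)** *given a division of $w$ into $m$ parts, each of $k$-length at least $m$, a beacon for some $(I,t)$ such that $I$ contains a part $P$ lying after $t$.*

*Here $I$, $t$ and $P$ do not depend on the primes, and $m$ does not depend on the bound on the $k$-length of $w$.*

### 5.2 Tests

Let $c_0<\dots<c_h$ be positions of $w$, with $h$ small. Suppose each *block* $w(c_{i-1},c_i]$ has a timer and a checker with clock $\pi$. Running the timers in succession cuts an input into *segments*. A segment is *faithful* if it does not deviate from its block.

**Claim 5** *Given at most $N$ texts, there is a timer for $w(c_0,c_h]$, called a test, with the following property. If it fires within $N$ steps on one of the texts, then it has read $h$ segments, their lengths agree modulo $\pi$ with those of the blocks, and fewer than $r$ of them are unfaithful.*

**Proof:** Run the timers in succession and verify the residues. Along with each timer, run one member of the block's checker, chosen independently at random. The segments do not depend on these choices. A text with at least $r$ unfaithful segments passes with probability at most $2^{-r}<1/N$. So some choice rejects all such texts. ∎

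A test will run in parallel with a *driver*. Whenever the driver fires, the current attempt is abandoned, and a new one starts if the position is congruent to $c_0$ modulo $\pi$. The combined machine fires when an attempt succeeds. If the $i$-th segment of a successful attempt on $w$ ends at $c_i$, then the attempt ends at $c_h$.

### 5.3 Crossing Periodic Factors

**Claim 6** *Assume $\mathbf H(k)$. There is a small $L$ with the following property. Let $v$ have least period $g$, where $G_k<g\le\ell_k$, and let $|v|\ge L\ell_k$. Then there is a position $c\le L\ell_k$, independent of the primes, for which the following are likely.*

1. *There is a machine $\Phi$ with clock $\pi_k$ that, after any history, has a run on $v$ firing at $c$, and afterwards only at positions congruent to $c$ modulo $g\pi_k$.*
2. *Let $\pi$ be a multiple of $\pi_k$ prime to $g$. Every factor of $v$ of length at most $g\pi$ that ends at a position congruent to $c$ modulo $g$ has a timer with clock $\pi$.*
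3. *Such a factor has a checker too, if it starts at the beginning of $v$ or just after a position congruent to $c$ modulo $g$. The marks must be small in number, with residues modulo $g$ in a small set fixed in advance.*

**Proof:** Consider the $g$ distinct rotations of the period. Repeatedly choose an offset at which the remaining rotations differ, and keep those with the least frequent letter occurring there. After at most $\log_2g$ steps one rotation $z$ remains. The chosen offsets distinguish it from all the others.

Let $L=m(2m+(r+1)(2\nu+2))$, and divide $v(0,L\ell_k]$ into $m$ equal parts. By (F1), a factor with a period at most $G_k$ is shorter than $2g$. So each part has $k$-length at least $m$, and (B) gives a beacon, a firing position $c_0$ and a later part $P$.

By claim 4, any $2\nu g$ consecutive positions of this prefix include a clean one. Choose clean positions $c_1<\dots<c_{r+1}=c$ in $P$, at least $2g$ apart. In each of the last $r$ blocks, mark the chosen offsets in one occurrence of $z$. Obtain timers and checkers from (T) and (C), and apply claim 5 to the $g$ shifts of $z^\omega$. Let $\Phi$ be this test, driven by the beacon.

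After any history, some run of the beacon fires at $c_0$ and is then silent through $P$, so $\Phi$ fires at $c$. A successful attempt inside the periodic text has a faithful marked segment. Its displacement $\delta$ from its block is a multiple of $\pi_k$, and the marks make it a multiple of $g$. The attempt then ends at $c+\delta$. It is likely that $g$ is prime to $\pi_k$, which proves part 1.

The factor in part 2 is a suffix of $u\,v(0,c]$, for some prefix $u$ of $v$ whose length is a multiple of $g$. Run $\Phi$ with history $u$ and with its test initially idle. It fires at the end, and otherwise only at distances from the end divisible by $g$. Suppress the firings whose distance is not divisible by $\pi$, and start the machine in the state it has at the beginning of the factor.

For part 3, cut the factor on both sides of each mark, at the nearest positions congruent to $c$ modulo $g$. All segments have timers by part 2. A marked segment is one of two fixed words of length at most $g$. Apply (C) to these two words, marking all the allowed residues, and concatenate. ∎

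**Claim 7** *Assume $\mathbf H(k)$. Let $w=vv'$, where $v$ has a period $g\le\ell_k$ and $v'$ is $k$-short. It is likely that $w$ has a checker with clock $\pi_k$, for any given small set of marks. It also has a timer, provided $w$ is clean and either $g\le G_{k+1}$ or $w$ has no period at most $g$.*

**Proof:** We may take $g$ to be the least period of $v$. If $g\le G_k$ or $|v|<L\ell_k$, then $w$ is $k$-short. Otherwise extend $v$ to the longest prefix of period $g$, and apply claim 6.

Let $y$ be the part of $w$ after the last position of $v$ congruent to $c$ modulo $g$. It is $k$-short and does not depend on the primes. Write
$$w=xZ^fy,\qquad 0<|x|\le g\pi_k,\qquad |Z|=g\pi_k .$$
Claim 6 handles $x$ and $\mathbf H(k)$ handles $y$, which settles the case $f=0$. If $v=w$ and a timer is required, then $g\le G_{k+1}$, and cleanness gives $|w|<\ell_{k+1}<g\pi_k$. So $f=0$ in that case.

Now let $f\ge1$. Copy all the marks of $Z^f$ to the corresponding offsets of $Z$. If $v\ne w$, then $y$ and $Z$ differ at an offset at most $g$, which we mark in both. Claim 6 gives a timer $T_Z$ and a checker for $Z$.

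We may assume that $T_Z$ does not fire on $y$. If $v=w$, this holds because $y$ is a proper prefix of $Z$. Otherwise, a prefix of $y$ on which it fires deviates from $Z$, and we let a member of the checker that rejects this prefix veto the firing. In the same way, when a timer for $w$ is required, we may assume that the timer $T_y$ does not fire on $Z$.

The timer for $Z^fy$ runs $T_Z$ and $T_y$ in parallel. It restarts both when $T_Z$ fires, and fires when $T_y$ does.

The $q$-th checking machine runs $T_Z$ together with the $q$-th checking machines for $Z$ and $y$. When $T_Z$ fires, it verifies the residue and the check for $Z$, and restarts all three. At the end it verifies the check for $y$ and the total length modulo $q$. The segments do not depend on $q$, and a deviating input has either a wrong total length or a deviating segment. ∎

### 5.4 From Sites to Beacons

In this section we assume $\mathbf H(0),\dots,\mathbf H(k)$ and $G_{k+1}\ge1$. Fix a $(k+1)$-short word $w$ and a division of it into a small number of $(k+1)$-pieces. Let $m$ be given by $\mathbf H(k)$, and write
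$$\ell=\ell_k,\qquad \pi=\pi_k,\qquad G=G_{k+1},\qquad \gamma=\ell/(R\Pi_k).$$

Let $k'$ be least such that $\ell_{k'}\ge4G$, and put $\pi'=\pi_{k'}$. From $G\le R^{k+3-10a}$ we get $k-k'\ge6a$. Hence $Q=\pi/\pi'$ is a product of at least $6a$ primes, independent of those in $\pi'$, and
$$G\pi'=O(\ell/R^3),\qquad G_{k'}<\gamma<G_k. \tag{1}$$
By (F2), $Q$ divides a fixed non-zero difference of positions with probability at most $N^{o(1)}/R^6$.

We need the following numbers, all of them small:
$$M=m(m+r)+1,\qquad D=m(r+1)(M+2)(\nu+8),\qquad J=\Big\lceil\sqrt{\log N/\log D}\Big\rceil,$$
$$A=\lceil N^{1/J}\rceil,\qquad b_j=D^{J+1-j}\quad(0\le j\le J+1),\qquad \Lambda=(M+2)(4b_0+\nu+1).$$

A *repetition* is a factor of length at least $\ell$, with least period in $(\gamma,G]$, that cannot be extended in $w$ with that period. Every position of level $k+1$ lies in one. A gap is *long* if it is longer than $\ell$.

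A *frame* is an interval of length $4\ell$. It is *$j$-rare* if there is a set of at most $jA$ offsets, its *sample*, on which at most $N/A^j$ frames of $w$ agree with it. Every frame is $0$-rare, and none is $(J+1)$-rare.

**Definition 8 (Sites)** *A site of height $J+2$ is a repetition. The other sites are intervals that meet no repetition:*

* *a site of height $J+1$ has $k$-length at most $\Lambda$ and contains at least $M$ long gaps;*
* *a site of height $j\le J$ meets no long gap and consists of $b_j$ consecutive $j$-rare frames.*

**Claim 8** *An interval of $k$-length at least $\Lambda$ that meets no repetition contains a site.*

**Proof:** Shorten it to $k$-length exactly $\Lambda$. If it contains $M$ long gaps, it is a site. Otherwise it meets at most $M+1$ long gaps, each in an interval of $k$-length at most $\nu$, by claim 4. One of the at most $M+2$ remaining intervals has $k$-length above $4b_0$. It is longer than $4b_0\ell$, so it contains a site of height $0$. ∎

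**Claim 9** *Let $\sigma$ be a site, other than a repetition that is a prefix of $w$. If its height exceeds $J$, let $I$ be all of $w$. Otherwise let $I\supseteq\sigma$ be an interval that meets no repetition and contains no higher site. Then for some $t\in\sigma$, independent of the primes, it is likely that $(I,t)$ has a beacon with clock $\pi_{k+1}$.*

**Proof:** We construct a test from some $c_0$ to $t$ and a driver, both with clock $\pi$, such that:

* (a) after any history, some run of the driver fires at $c_0$ and is silent in $(c_0,t]$;
* (b) every attempt that starts and succeeds within $I$ ends at $t$.

This suffices. By (b), a run on $I$ can fire elsewhere only through an attempt already in progress at the beginning of $I$. Over all initial states, this gives a small set of false firing positions. The set does not depend on the last prime of $\pi_{k+1}$, so it is likely that none of its members is congruent to $t$ modulo that prime. We suppress all firings at other residues.

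*Case 1: height $j\le J$.* Each frame of $\sigma$ has a clean position at an offset in $(0,\ell]$ and another in $(2\ell,3\ell]$. In particular, no frame lies in a $k$-piece. Divide $\sigma$ into $m$ equal parts. Then (B) gives a driver, its firing position $c_0$ and a later part $P$.

The blocks of the test start at $c_0$ and end at two such clean positions in each frame of $P$. Mark the sample of every frame of $P$. Apply (T), (C) and claim 5, taking the suffixes of $w$ as texts. Property (a) holds because the driver is a beacon.

Consider a successful attempt within $I$. Discard the first and last frames of $P$, and those meeting a block whose segment is unfaithful. At most $2r$ frames are discarded, and the rest form at most $r$ groups of consecutive frames. Some group has at least $(M+2)(\nu+8)b_{j+1}-2$ frames. Its segments have a common displacement $\delta$, which is a multiple of $\pi$. Let $K\subseteq I$ be this group shifted by $\delta$. Each frame of $K$ agrees with the corresponding frame of $P$ on its sample.

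No frame of $K$ has a period at most $G$. Indeed, each contains a segment longer than $\ell$ on which a timer fires only at the end. By (F3) this segment has no period at most $\gamma$. A least period in $(\gamma,G]$ would put it in a repetition.

A gap is a union of at most $\nu$ intervals with periods at most $G$, so it meets at most $\nu+2$ frames of $K$. Also, $K$ is not a site of height $J+1$, so it meets at most $M+1$ long gaps. Hence $K$ has $b_{j+1}$ consecutive frames that meet no long gap. One of them is not $(j+1)$-rare, since $I$ contains no higher site and no frame is $(J+1)$-rare.

Fix a frame $F$ of $P$. Call a frame of $w$ a *rival* of $F$ if it agrees with $F$ on its sample, has no period at most $G$, and is not $(j+1)$-rare. Rivals do not depend on the primes. We have shown that $\delta$ is the displacement from some frame of $P$ to one of its rivals.

Fewer than $A$ rivals of $F$ start in any $\lfloor G\rfloor$ consecutive positions. Otherwise, take $A$ of them. They are distinct words, since two equal ones would have a period at most $G$. So $A-1$ further offsets distinguish them all. The enlarged sample defines $A$ disjoint classes among the at most $N/A^j$ frames that agree with $F$. One class has at most $N/A^{j+1}$ members, which makes a rival $(j+1)$-rare, a contradiction.

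A rival starts in a piece of length at most $R\ell$, or within $4\ell$ of the end of a periodic piece. The number of possible displacements is therefore at most
$$N^{o(1)}R\ell/G=N^{o(1)}\,\Pi_kY/R^2 .$$
By (F2), it is likely that $\pi$ divides no non-zero one. Then $\delta=0$, and (b) follows.

*Case 2: height $J+1$.* Only the last gap of $w$ can fail to be clean, and a clean long gap lies in no $k$-piece. Divide $\sigma$ into $m$ parts, each containing at least $m+r$ clean long gaps. Obtain a driver and a part $P$ from (B), which gives (a). The blocks are $r$ clean long gaps of $P$ and the intervals leading to them from $c_0$. There are no marks.

These gaps have levels at most $k$. By claim 4, each consists of a word with a period $g\le G_k$, followed by a $k'$-short word. Being clean and long, it has no period at most $G_k$. So claim 7, applied at level $k'$, gives it a timer $T$ with clock $\pi'$, independent of $Q$. The other blocks get their timers from (T).

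Start $T$ anywhere in $w$ at the proper residue modulo $\pi'$, and consider the positions at which it can first fire after more than $\ell$ steps. Place a post at the end of each piece, and at every $\ell$-th position of the pieces of length at most $R\ell$. By (1) and (F3), such a computation passes a post. Its state there determines where it fires. So there are at most $N^{o(1)}R$ such positions, and they do not depend on $Q$.

It is therefore likely that only the true end of the gap has the required residue modulo $Q$. A successful attempt is faithful on one of the $r$ gaps. That segment ends at its true position, and (b) follows.

*Case 3: a repetition, with least period $g$.* By (1) we may apply claim 6 to $\sigma$ at level $k'$. It gives a machine $\Phi$ and a position $c_0$ among the first $L\ell_{k'}$ positions of $\sigma$. Put $S=g\pi'$ and $Z=w(c_0,c_0+S]$. We have $R^2\ell_{k'}<S=O(\ell/R^3)$.

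Whatever the history, the $S$ letters ending at $c_0$, if there are that many, include the letter just before $\sigma$. They differ from $Z$ at that offset, which we mark in $Z$. Claim 6 gives a timer $T_Z$ and a checker $(C_q)$ with clock $\pi'$.

The driver $\Psi$ runs $\Phi$, $T_Z$ and one $C_q$, with $q$ stored in its state. It restarts the last two whenever $\Phi$ or $T_Z$ fires at a position congruent to $c_0$ modulo $\pi'$. It fires at such a restart iff $C_q$ rejects.

Given a history, choose a run of $\Phi$ that fires at $c_0$, and begin with $C_q$ in a rejecting sink. The restart times do not depend on $q$. If there is a restart before $c_0$, the word read since the last one deviates from $Z$. So for some $q$ the driver fires at $c_0$. Within $\sigma$, later restarts occur exactly after the successive copies of $Z$, and the driver is silent.

Choose a multiple $\lambda$ of $g$ in $[\ell/(2R),\ell/R]$. The test has $r$ unmarked blocks of length $\lambda$, starting at $c_0$. They lie in $\sigma$, so (a) holds. It is likely that $\pi$ is prime to $g$, and $\lambda\le\gamma\Pi_k<g\pi$. So claim 6 provides their timers, with clock $\pi$.

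A successful attempt has a faithful segment. It therefore starts at a firing of $\Psi$ that is followed by at least $\ell/(3R)$ silent steps. One run of $\Psi$ has $O(R^2)$ such firings in a piece of length at most $R\ell$. By (1) and (F3), it has at most one in a periodic piece. Over all runs there are at most $N^{o(1)}R^2$ such positions, and they do not depend on $Q$. It is likely that only $c_0$ has the required residue modulo $Q$, which gives (b). ∎

### 5.5 The Induction

**Theorem 10** *$\mathbf H(k)$ holds for all $k\le a^2$. In particular, for large $N$, every clean word of length at most $N$ has a timer that is an ordinary automaton with at most $N^{12/a}$ states.*

**Proof:** If $G_k<1$, a $k$-short word is shorter than $\pi_k$, so the clock identifies its positions. Timers and beacons simply fire at the proper residue, with $m=2$. A checker compares the marked letters and counts the length modulo $q$.

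Otherwise we pass from $k$ to $k+1$, in the setting of section 5.4. Note that a beacon for $(I,t)$ yields a timer up to $t$ from any earlier point of $I$: take a run that fires at $t$, and start in the state it has at that point.

(T) If $w$ has repetitions, let $\sigma$ be the one that ends last. Claim 9 takes us to a position of $\sigma$, unless $\sigma$ is a prefix and we are there already. Proceed to the last clean position of $\sigma$, if it lies ahead. Then proceed to the first clean position at or after the end of $\sigma$. The first of these factors has a period at most $G$, and the second is a suffix of a gap. Both have timers, by claims 4 and 7.

The remaining suffix meets no repetition. While it contains a site, choose among the highest ones the site that starts last, and advance to its beacon position. Each such move lowers the greatest height of a site in the remaining suffix. After at most $J+2$ moves, claim 8 shows that the suffix is $k$-short. It is clean or empty, so $\mathbf H(k)$ completes the timer.

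(C) Cut $w$ at both ends of every gap that contains a mark. Claims 4 and 7 give checkers for these gaps. The other segments need only a length check. All segments but the last are clean, so they have timers by (T).

(B) Let the new value of $m$ be $\Lambda+4J+20$. By claim 8 every part meets a site. No site contains a part, since sites have $(k+1)$-length at most $\Lambda$. Define the height of a part as the greatest height of a site meeting it.

Start at the middle part, and move to a higher part within distance two for as long as possible. After at most $J+2$ moves we reach a part $i$, not among the first or last three, that is at least as high as parts $i-2,\dots,i+2$. A site of that height meeting part $i$ lies within parts $i-1,i,i+1$. Apply claim 9 to it, with $I$ the union of parts $i-1,\dots,i+2$ if the height is at most $J$. Take part $i+2$ as $P$.

Finally, every word of length at most $N$ is an $a^2$-piece, and $\pi_{a^2}=O(N^{11/a})$. ∎

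### 5.6 Aperiodic Counter-Examples

From now on, timers are ordinary automata. An aperiodic word need not have clean prefixes of convenient lengths. When it does not, it has long periodic factors, and we use those instead.

**Claim 11** *Let $\alpha$ be aperiodic and let $h,C\ge1$ be integers. For arbitrarily large $s$, some prefix of $\alpha$ has the form $v_1\cdots v_h$, where each $v_i$ has length at least $s^C$ and a timer with at most $s$ states.*

**Proof:** Take a large integer $B_0$, and put $B_{i+1}=B_i^{2C}$ and $N=B_{h+1}$. Fix $a$, depending only on $h$ and $C$, such that $N^{12/a}\le B_0$.

We cut factors off $\alpha$ in stages $i=1,\dots,h$. In stage $i$ we try, $h$ times in succession, to cut off a clean word with length in $[B_i,N]$. By theorem 10 such a word has a timer with at most $B_0$ states.

Suppose a try fails. Then positions $B_i,\dots,N$ of the remaining suffix are all deep. By claim 4, their highest level $j$ satisfies $\ell_j\le B_i+\ell_j/2$. So they form at most $a^2$ intervals with periods at most $B_i$.

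Count off the first $B_i$ letters. Whenever the next position lies in one of these intervals, of period $g$, use a cycle of $g$ states to follow the periodic continuation of the next $g$ letters up to the first mismatch. A mismatch exists because $\alpha$ is aperiodic, and it lies beyond the interval. After at most $a^2$ cycles we have a timer with $O(B_i)$ states for a factor of length at least $N$. Cut it off and begin the next stage.

At most $h^2$ factors are cut in all. If all the tries of stage $i$ succeed, stop and take $s=B_{i-1}^2$. The last $h$ factors have length at least $B_i=s^C$. If every stage has a failure, take $s=B_h^2$. The $h$ factors produced by failures have length at least $N=s^C$.

In either case all the timers together have $O(\sqrt s)$ states. Merge every other factor into the next selected one. ∎

**Theorem 12** *An ω-word $\alpha$ is ultimately periodic iff $\tau_\alpha$ is bounded by a polynomial.*

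**Proof:** One direction is claim 1. For the other, apply claim 11 with $h=1$, and send the timer to a new sink when it fires. This gives $\tau_\alpha(s+1)\ge s^C$. ∎

A late settling time defeats the learner of claim 3. To defeat all learners, we hide secret moduli in the target. The last step is an elimination argument in the style of [Angluin (1988)].

**Theorem 13** *Let $\alpha$ be aperiodic and let $c\ge1$ be an integer. For infinitely many $n$ the following holds. Every randomized learner whose queries have total size at most $n^c$ fails, with probability above $1/2$, against some $\alpha$-teacher for some target $V\Sigma^\omega$ with at most $n$ states.*

**Proof:** Apply claim 11 with $C=c(3c+4)+1$, $h=6C+6$ and a large $s$.

For each $i$ we choose a set $\mathcal P_i$ of primes and an exceptional number $d_i$. Suppose some $d\in[1,s^C]$ is congruent to $|v_i|$ modulo at least $\sqrt s$ of the primes up to $s$. Then let $d_i=d$, and let $\mathcal P_i$ consist of those primes. Any other number in $[1,s^C]$ is congruent to $|v_i|$ modulo at most $C\log_2s$ of them. If there is no such $d$, let $d_i=0$ and let $\mathcal P_i$ contain all primes up to $s$.

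Choose $q_i\in\mathcal P_i$ independently and uniformly. In both cases,
$$\Pr\big[\,d\equiv|v_i| \pmod{q_i}\,\big]\le s^{-1/3}\qquad\text{for } 1\le d\le s^C,\ d\ne d_i. \tag{2}$$

Put $\theta_1=1$ and $\theta_{b+1}=s(s^3\theta_b)^c$, so that $\theta_3=s^C$. Choose $b\in\{1,2\}$ such that at least half of the $d_i$ lie outside $(\theta_b,\theta_{b+1}]$. Let $n=s^3\theta_b$.

The target $U$ runs the $h$ timers in succession. It enters an accepting sink if they all fire, and the duration of the $i$-th one exceeds $\theta_b$ and is congruent to $|v_i|$ modulo $q_i$ for every $i$. This takes at most $hs^2(\theta_b+2)+2\le n$ states, and $\alpha\in U$ for every choice of the $q_i$.

Fix an ultimately-periodic word of size at most $n^c$. The durations of the timers on it do not depend on the $q_i$. Each finite duration is at most $sn^c=\theta_{b+1}$, since otherwise a state would repeat at the same place in the period. By (2), the word belongs to $U$ with probability at most $s^{-h/6}=s^{-C-1}$.

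The teacher returns $\alpha$ whenever the conjecture $\mathcal A$ rejects it. Otherwise $\mathcal A$ accepts an ultimately-periodic word $\eta(\mathcal A)$ of size at most $|\mathcal A|$, which we fix in advance. The teacher returns this word if it is not in $U$, and gives any legal answer if it is.

Fix the learner's random choices. Consider the dialogue in which every membership query is answered negatively and every conjecture is answered by $\alpha$ or $\eta(\mathcal A)$. It does not depend on $U$. It involves at most $n^c$ ultimately-periodic words, each of size at most $n^c$. Unless one of them belongs to $U$, this is the actual dialogue and the learner fails. The probability of success is thus at most $n^cs^{-C-1}<1/2$, and the same bound holds for some fixed $U$. ∎

Together with claims 1 and 3, this gives:

**Corollary 14 (Main result)** *The class $\mathbf B\cap\overline{\mathbf B}$ is learnable from an $\alpha$-teacher in time polynomial in the number of states iff $\alpha$ is ultimately periodic.*

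## 6 An Example with Quasi-Polynomial Cost

We use the following theorem from [arXiv:2612.21244]. Nothing in the previous sections depends on it.

**Theorem 15** *There is $c>0$ such that, for every sufficiently large $N$, two distinct binary words of length $N$ cannot be separated by any deterministic automaton with fewer than $\exp(c\sqrt{\log N})$ states.*

**Claim 16** *There is an aperiodic binary word $\alpha$ with $\tau_\alpha(n)\le n^{O(\log n)}$. Hence $\mathbf B\cap\overline{\mathbf B}$ is learnable from an $\alpha$-teacher in time $n^{O(\log n)}$.*

**Proof:** Let $k_i=2^{2^i}$. Theorem 15 gives distinct words $x_i,y_i$, of a common length $\exp(O(\log^2k_i))$, that no automaton with at most $k_i$ states separates. Since the initial and accepting states are arbitrary, they induce the same map on every transition graph of that size.

Define substitutions
$$\varphi_i(0)=001x_i,\qquad \varphi_i(1)=001y_i,\qquad \psi_i=\varphi_1\circ\dots\circ\varphi_i .$$
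Each $\psi_i(0)$ is a prefix of the next. Let $\alpha$ be their limit. For each $i$, it is a concatenation of the blocks $\psi_i(0)$ and $\psi_i(1)$. These are distinct and have a common length $\exp(O(\log^2k_i))$.

Every suffix of $\alpha$ contains $\psi_i(001)$. So it contains arbitrarily long factors with two different continuations of equal length, and $\alpha$ is aperiodic.

Let $k_{i-1}<n\le k_i$, so that $k_i<n^2$. Given an $n$-state graph, regard the maps induced by $\psi_{i-1}(0)$ and $\psi_{i-1}(1)$ as a new graph on the same states. There $x_i$ and $y_i$ act alike, so the two blocks of level $i$ induce the same map on the original graph. After $n$ blocks the run is on a cycle of this map and has settled. Thus $\tau_\alpha(n)\le n\,|\psi_i(0)|=n^{O(\log n)}$. The learning bound follows from claim 3. ∎

## 7 Conclusion

When membership queries are explicit ultimately-periodic words and time is measured in the number of states, the counter-examples of $L^\omega$ cannot be extended by any word without losing polynomial learnability. The loss can be as mild as quasi-polynomial. We have not determined the least possible growth of $\tau_\alpha$ for an aperiodic $\alpha$, which lies between these two bounds. Nor does our lower bound cover learners that may ask membership queries about aperiodic words, such as finite modifications of $\alpha$.
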